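# Exact Step-by-Step Kernel Descent Provably Needs Depth: Sharp Bounds for Width-Limited Transformers with Arbitrary Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-head Transformer of depth $kt$ can learn a $k$-step chain of thought in context by running $t$ iterations of kernel gradient descent on every step. We determine how far this depth can be reduced for the exponential kernel, when the output must be exact in real arithmetic and demonstrations do not attend to the query. We allow arbitrary positional encodings and masks, weights tailored to the number $N$ of demonstrations, and MLPs built from semialgebraic operations and exponentials. This covers softmax, ReLU, SwiGLU and layer normalization. With $k$ heads, the optimal depth is exactly $k+t-1$ for widths up to $N/\mathrm{poly}(k,t)$. With a fixed number $H$ of heads, it is $(1+o(1))\,kt/(2H)$ as $k,t\to\infty$, for widths from order $k^{3/2}$ up to $\sqrt N/\mathrm{poly}(k,t)$ and $N$ divisible by $\lceil\sqrt k\rceil$. In this regime the known single-head depth can be halved, and no further constant factor can be saved. The lower bounds are unconditional. They follow from a lemma that reduces exponential attention to linear measurements of the kernel matrix.

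## 1 Introduction

Chain-of-thought (CoT) demonstrations let a learner fit each reasoning step separately and compose the results. The paper *Chain-of-Thought Provably Enables Learning the (Otherwise) Unlearnable* (Anonymous), which we call the source paper, formalizes this procedure as an algorithm $\mathcal A_{\rm CoT}$. Its Lemma 1 implements the algorithm in a Transformer, spending one layer on each of $t$ gradient iterations for each of $k$ steps.

It is not clear that such depth is needed. Positional encodings let a Transformer move data between tokens and rearrange the kernel matrix. Its MLPs can do nonlinear algebra. Attention can even multiply kernel entries, since $e^{a+b}=e^ae^b$. We therefore ask:

*How many layers does step-by-step learning need when all of these resources are available?*

**Problem Setup.** We use the exponential kernel, which the source paper's Appendix B associates with softmax attention. As in that paper, each demonstration occupies one token, demonstrations do not see the query, and the network must return the algorithm's prediction exactly. We require this only for one prompt length $N$ and on one open set of prompts (Section 2).

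### 1.1 Contributions

**Main Results.** In this setting, our findings are informally as follows.

1. The depth $kt$ can be improved. With $k$ heads, $k+t-1$ layers suffice. With $H$ heads and positional information, $kt/(2H)+O(t\sqrt k+k)$ layers suffice at width $O(k^{3/2})$, when $\lceil\sqrt k\rceil$ divides $N$. (Section 3)
2. The first bound is exactly optimal for widths up to $N/\mathrm{poly}(k,t)$. The leading term of the second is optimal for fixed $H$ and widths up to $\sqrt N/\mathrm{poly}(k,t)$. (Section 4)

The main tool is Lemma 6. It shows that, after a small part of the kernel information is revealed, multiplicative relations among attention entries can be ignored on all but a small fraction of the kernel matrix.

### 1.2 Related Work

Von Oswald et al. (2023) implement one gradient iteration per layer, and Cheng et al. (2024) extend this to kernels. Yan et al. (2026) give an approximate softmax construction for kernel regression. The closest lower bounds we know are those of Gatmiry et al. (2024), for linear regression with linear or ReLU attention. They are logarithmic in the condition number for general weights, and of square-root order for restricted weights.

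For discrete tasks, Sanford et al. (2024) prove a conditional logarithmic depth bound. Chen et al. (2024) prove unconditional size bounds $N^{2^{-O(L)}}$ for $L$-layer finite-precision decoders, which become trivial beyond $O(\log\log N)$ layers. Our bounds allow bidirectional attention among demonstrations. They reach width of order $N$ at constant depth and head count, and depth of order $\sqrt N$ at constant width and head count. They concern exact real arithmetic, so they do not imply finite-precision bounds.

Several ideas come from elsewhere. We use the theorem of Ax (1971). Our use of valuations is in the spirit of Bieri & Groves (1984), and the choice of subspace in Lemma 6 resembles a predimension closure (Hrushovski, 1993). Limiting progress to one Krylov vector per round is classical (Nemirovsky & Yudin, 1983), and Kacham & Woodruff (2023) prove round lower bounds for general linear measurements. The alternating sweeps in Theorem 2 are a known way to reuse matrix entries in numerical linear algebra (Conrad & Wallach, 1979; Zhang et al., 2023).

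## 2 Preliminaries

**Step-by-Step Learning.** A prompt consists of demonstrations $(z_{0,a},\dots,z_{k,a})\in\mathbb R^{k+1}$ for $a\in[N]$, and a query $x\in\mathbb R$. Write $z_i=(z_{i,a})_a$ and $K_i=(e^{z_{i-1,a}z_{i-1,b}})_{a,b}$. Kernel gradient descent on step $i$, with step size $\eta\neq0$, is

$$\alpha_i^{(0)}=0,\qquad \alpha_i^{(j+1)}=\alpha_i^{(j)}+\eta\big(z_i-K_i\alpha_i^{(j)}\big).\tag{1}$$

Thus $\alpha_i:=\alpha_i^{(t)}=g(K_i)z_i$ for a real polynomial $g$ of degree exactly $t-1$. The prediction of $\mathcal A_{\rm CoT}$ is $\hat z_k$, where

$$\hat z_0=x,\qquad \hat z_i=\sum_{a=1}^N\alpha_{i,a}\,e^{\hat z_{i-1}z_{i-1,a}}.\tag{2}$$

Our lower bounds use only the degree of $g$.

**Transformers.** There are $N$ demonstration tokens and $G\ge1$ query tokens. The first query token starts from $x$, and each later one starts from the final state of its predecessor. The case $G=1$ is a single forward pass.

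Each token first applies a *local map* to its input. In each of $L\ge1$ layers, each of $H\ge1$ heads gives token $a$ the vector

$$\sum_b \exp\big(\langle \mathsf q_a,\mathsf k_b\rangle+\beta_{ab}\big)\,\mathsf v_b.\tag{3}$$

Here $\mathsf q,\mathsf k,\mathsf v$ are parts of the current states. The biases $\beta_{ab}\in\mathbb R\cup\{-\infty\}$ are arbitrary constants for each layer and head. The index $b$ ranges over the demonstrations and, if $a$ is a query token, also over the query tokens up to $a$. Another local map then forms the new state from the old state and the head outputs. The output is a coordinate of the last token's final state.

Local maps may differ between positions and layers. Each is a finite composition of scalar exponentials and semialgebraic maps, meaning maps whose graphs are defined by polynomial equations and inequalities. Softmax is obtained by adding a constant value coordinate and dividing.

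**Definition 1 (Width).** *A Transformer has width $D\ge1$ if each value vector has dimension at most $D$ and each local map evaluates at most $D$ exponentials.*

State dimension, key dimension and the number of ReLU units are unrestricted.

**Definition 2 (Expressing the Algorithm).** *A Transformer expresses $\mathcal A_{\rm CoT}$ if its output equals $\hat z_k$ on some nonempty open set of prompts with $N$ demonstrations.*

Our constructions are correct on all prompts.

## 3 Improved Depth by Parallelism and Reuse

The $k$ recursions (1) are independent, and only the evaluations (2) must be chained.

**Proposition 1 (Parallel Heads).** *With $G=1$, $H=k$ and $D=1$, depth $k+t-1$ suffices to express $\mathcal A_{\rm CoT}$.*

With few heads, a different saving is available.

**Theorem 2 (Two Iterations per Head).** *Let $s=\lceil\sqrt k\rceil$ divide $N$. For any $H$, a Transformer with $G=1$ and width $2s(k+s)$ expresses $\mathcal A_{\rm CoT}$ in depth*

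$$L\le \frac{kt}{2H}\Big(1+\frac1s\Big)+2st+k+1.$$

**Proof Sketch.** Sweep through the block rows of $K_i$. The earlier blocks of the next iterate are already available, so each block below the diagonal can be applied to two successive iterates at once. The reverse sweep does the same above the diagonal. Each iteration then costs about half a matrix. Positional information lets us fill every attention matrix with useful blocks. See Appendix A.1.

## 4 Hardness of Further Improvement

### 4.1 Lower Bounds

Throughout, let $S=GLH+k+t$.

**Theorem 3 (Depth Lower Bound).** *If a Transformer expresses $\mathcal A_{\rm CoT}$ and $N\ge2^{14}S^2D$, then*

$$L\ge t\qquad\text{and}\qquad GL\ge k+t-1.$$

**Theorem 4 (Head Lower Bound).** *There is an absolute constant $C$ such that the following holds for every $\delta\in(0,1)$. If a Transformer expresses $\mathcal A_{\rm CoT}$ and $N\ge C\delta^{-4}S^3D^2$, then*

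$$LH\ge(1-\delta)\,k\Big\lfloor\frac{t-2}2\Big\rfloor.$$

**Proof Sketch.** We measure how much of a vector is unknown by its transcendence degree over the quantities computed so far. Semialgebraic operations do not change this measure. Lemma 6 lets us treat attention outputs as linear measurements of $K_i$. A small set of measurements chosen while $v$ is largely unknown reveals little of $K_iv$, so each layer advances by at most one Krylov vector. For Theorem 4, we show that advancing by two Krylov vectors requires almost every distinct entry of the symmetric matrix $K_i$ to be used twice. See Appendices A.2–A.5.

### 4.2 Optimal Depth

**Corollary 5 (Optimal Depth).** *Let $G=1$.*

1. *If $H=k$ and $N\ge2^{14}(k+1)^2(k+t)^2D$, the least depth that expresses $\mathcal A_{\rm CoT}$ is exactly $k+t-1$.*
2. *Fix $H$ and let $k,t\to\infty$. Suppose that $s=\lceil\sqrt k\rceil$ divides $N$, that $D\ge2s(k+s)$, and that $N/(D^2k^3t^3)\to\infty$. Then the least depth is $(1+o(1))\,kt/(2H)$.*

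**Implications.** Already for $k=1$, part 1 gives a strict depth hierarchy with polynomially many levels. The source paper also suggests that making $k$ predictions recurrently might reduce the depth to a constant. With one token per demonstration, Theorems 3 and 4 rule this out under their width conditions, since they apply with $G=k$.

Some width condition is necessary. At width $O(kN^2)$, one layer can copy the prompt to the query token, which then runs the whole algorithm locally.

## 5 Conclusion and Discussion

For exact exponential-kernel descent in the regimes of Corollary 5, the depth $kt$ can be reduced to $k+t-1$ with $k$ heads and asymptotically to $kt/2$ with one head. Both values are optimal.

The lower bounds concern this algorithm rather than every learner for the task. They also need exactness, because an unrestricted semialgebraic map can pack a rounded copy of a bounded prompt into one real number. An approximate version would have to limit precision or MLP size. We also leave open whether the constant $1/2$ changes for widths between $\sqrt N$ and $N$.

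## References

Anonymous. Chain-of-thought provably enables learning the (otherwise) unlearnable. Manuscript under double-blind review.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 1971.

R. Bieri and J. Groves. The geometry of the set of characters induced by valuations. *J. Reine Angew. Math.*, 1984.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

X. Cheng, Y. Chen, and S. Sra. Transformers implement functional gradient descent to learn non-linear functions in context. *ICML*, 2024.

V. Conrad and Y. Wallach. Alternating methods for sets of linear equations. *Numerische Mathematik*, 1979.

K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, and S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

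E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 1993.

P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*, 2023.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.

J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

M. Yan, D. Li, C. Kulick, and S. Tang. Transformers can implement preconditioned Richardson iteration for in-context Gaussian kernel regression. arXiv:2605.08475, 2026.

Y. Zhang et al. Memory-aware optimization for sequences of sparse matrix-vector multiplications. *IPDPS*, 2023.

## A Proofs

### A.1 Proposition 1 and Theorem 2: Constructions

**Proposition 1.** Token $a$ computes $\alpha^{(1)}_{i,a}=\eta z_{i,a}$ locally. In layer $j\le t-1$, head $i$ uses $z_{i-1,a}$ as query and key, and $\alpha^{(j)}_{i,a}$ as value. It returns $K_i\alpha_i^{(j)}$, and a local map completes (1). Each of the next $k$ layers evaluates one equation of (2) at the query token. ∎

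**Theorem 2.** Index the demonstrations by $(p,a)\in[s]\times[N/s]$, and call the tokens with the same $a$ a *team*. This divides $K_i$ into blocks $K_i^{pp'}$.

A *sharing layer* uses zero scores and masks all pairs from different teams. By giving each number its own value coordinate, it distributes up to $D$ numbers within every team. The first layer shares the $(k+1)s$ inputs of each team.

A *task* applies a block $K_i^{pp'}$ to at most two vectors whose $a$-th coordinates are known to team $a$. One head performs any $s^2$ tasks, as follows. Label the tasks by pairs $(r,r')\in[s]^2$. For the task $K_i^{pp'}$ labeled $(r,r')$:

- token $(r,a)$ puts $z_{i-1,(p,a)}$ in query coordinate $(r,r')$;
- token $(r',b)$ puts $z_{i-1,(p',b)}$ in key coordinate $(r,r')$, and the $b$-th coordinates of the two vectors in value slot $(r,r')$.

All other coordinates are zero. The score between $(r,a)$ and $(r',b)$ is then $z_{i-1,(p,a)}z_{i-1,(p',b)}$. So token $(r,a)$ finds the $a$-th coordinates of both products in slot $(r,r')$. The value dimension is $2s^2$.

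Let $K_i^{+}$ and $K_i^{-}$ be the strictly upper and strictly lower block-triangular parts of $K_i$. Suppose the teams know $\alpha_i^{(j)}$ and $K_i^{+}\alpha_i^{(j)}$ for all $i$, as they do for $j=0$. A forward sweep has phases $p=1,\dots,s$. In phase $p$, for all $i$ and $p'\le p$, apply $K_i^{pp'}$ to block $p'$ of $\alpha_i^{(j)}$. If $p'<p$, also apply it to block $p'$ of $\alpha_i^{(j+1)}$. Then share the at most $2ks$ results per team. This gives block $p$ of both $\alpha_i^{(j+1)}$ and $K_i^{-}\alpha_i^{(j+1)}$.

A backward sweep, with the triangles exchanged, performs the next iteration and restores the original invariant. Each sweep takes at most

$$\sum_{p=1}^s\Big(\Big\lceil\frac{kp}{Hs^2}\Big\rceil+1\Big)\le\frac k{2H}\Big(1+\frac1s\Big)+2s$$

layers. After $t$ sweeps, $k$ further layers evaluate (2). ∎

### A.2 Lemma 6: Linearizing Attention

Fix a Transformer that expresses $\mathcal A_{\rm CoT}$, and omit masked terms from (3).

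**Reduction to analytic functions.** By cell decomposition (Bochnak et al., 1998, Chapter 2), the domain of a semialgebraic function is a finite union of semialgebraic analytic manifolds with the following property. On each one, the function is analytic and satisfies a polynomial equation that, at every input, is nontrivial in the output variable.

Finitely many analytic functions have constant signs on a suitable ball, so an analytic input stays in one such piece there. We go through the network in order and shrink the set of prompts accordingly. We obtain a ball on which the output is $\hat z_k$, every computed quantity is analytic, and each semialgebraic operation returns functions algebraic over the field generated by $\mathbb R$ and its inputs.

The functions $\alpha_{i,a}$ and $\partial_x\hat z_i$ are not identically zero on this ball. Indeed, they are entire, and they are nonzero when all demonstration entries equal a number $c$ with $c\,g(Ne^{c^2})\ne0$.

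**Fields.** Write $\mathrm{td}(f/F)$ for the transcendence degree of a tuple $f$ over a field $F$. We use the following result.

> **Ax (1971, Theorem 3).** If analytic functions $\xi_1,\dots,\xi_n$ on a ball are $\mathbb Q$-linearly independent modulo constants, then $\mathrm{td}(\xi_1,\dots,\xi_n,e^{\xi_1},\dots,e^{\xi_n}/\mathbb R)$ is at least $n$ plus the generic rank of their Jacobian.

Let $\Lambda$ be the $\mathbb Q$-span of the prompt coordinates and of all exponents occurring in the network, in the $K_i$, and in (2). For a subspace $U\subseteq\Lambda$ containing $\Lambda\cap\mathbb R$, let $\mathbb F_U$ be the algebraic closure of $\mathbb R(z,x,e^U)$. All closures are taken inside one algebraic closure of the field of quotients of analytic functions. Put $\mathbb F=\mathbb F_\Lambda$.

By induction, $\mathbb F$ contains every computed quantity, and hence contains $\Lambda$. Apply Ax's theorem to a basis of $\Lambda$ modulo constants. Its Jacobian rank equals the number of prompt coordinates. So the exponentials of this basis are algebraically independent over $\mathbb R(z,x)$, and

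$$\mathrm{td}(\mathbb F/\mathbb F_U)=\dim\Lambda/U.\tag{4}$$

Let $d$ be the Kähler differential of $\mathbb F$ over $\mathbb F_U$. It treats the prompt as constant and the remaining exponentials as variables. By (4), it takes values in $\mathbb F\otimes_{\mathbb Q}(\Lambda/U)$, with $de^\xi=e^\xi\otimes\bar\xi$. In characteristic zero, for tuples $f$ and $f'$,

$$\mathrm{td}\big(f'/\mathbb F_U(f)\big)=\dim\big(\mathrm{span}(df,df')/\mathrm{span}(df)\big).\tag{5}$$

For a finite set $\Xi\subset\Lambda$, write $[\xi]$ for the standard basis vectors of $\mathbb F^\Xi$. For $c\in\mathbb F^\Xi$, put $\omega(c)=\sum_\xi c_\xi\,de^\xi$.

**Lemma 6 (Linearization).** *Let $\mathcal E\subseteq\Xi\subset\Lambda$, with $\mathcal E$ linearly independent and $|\Xi|\le R$. Let $m\ge1$ and $\Delta=\sqrt{mR}$. Suppose $U_0\supseteq\Lambda\cap\mathbb R$ is a subspace with $\dim(U_0\cap\mathrm{span}\,\mathcal E)\le\Delta$. Then there are a subspace $U\supseteq U_0$ with $\dim U/U_0\le\Delta$ and a linear map $\pi:\mathbb F^\Xi\to\mathbb F^{\mathcal E}$ such that:*

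1. *$\pi$ is the identity on $\mathbb F^{\mathcal E}$. Every $\pi[\xi]$ is either zero or $e^{\xi-\zeta}[\zeta]$ for some $\zeta\in\mathcal E$ with $\xi-\zeta\in U$.*
2. *If $\mathrm{td}(c/\mathbb F_U)\le m$ and $\omega(c)=0$ over $\mathbb F_U$, then $\pi(c)$ has at most $7\Delta$ nonzero coordinates.*

*Proof.* Let $n(U)$ be the number of classes of $\Xi$ modulo $U$. Choose $U\supseteq U_0$ to minimize $n(U)+\sqrt{R/m}\,\dim U$. Comparison with $U_0$ gives $\dim U/U_0\le\Delta$. Comparison with larger subspaces gives

$$n(Z)\ge n(U)-\Delta\qquad\text{whenever } Z\supseteq U\text{ and }\dim Z/U\le m.\tag{6}$$

For $\xi\notin\mathcal E$, choose any $\zeta\in\mathcal E$ congruent to $\xi$ modulo $U$ and set $\pi[\xi]=e^{\xi-\zeta}[\zeta]$. If there is none, set $\pi[\xi]=0$. Let $\pi$ fix $\mathbb F^{\mathcal E}$. This gives part 1.

For part 2, let $E=\mathbb F_U(c)$. Choose a transcendence basis $e^{\xi_1},\dots,e^{\xi_r}$ of $\mathbb F$ over $E$. By (4), $r\ge\dim\Lambda/U-m$. Take the lexicographic monomial valuation in this basis, trivial on $E$, and extend it to a valuation $\nu:\mathbb F^\times\to\mathbb Q^r$.

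The map $\xi\mapsto\nu(e^\xi)$ is $\mathbb Q$-linear of rank $r$. Its kernel $Z$ therefore contains $U$ and satisfies $\dim Z/U\le m$. Elements with distinct valuations are linearly independent over $E$. Choose one representative in $\Xi$ of each class modulo $U$. By (6), the space of $E$-linear relations among the exponentials of these representatives has dimension at most $\Delta$.

For a representative $\xi$, put $b_\xi=\sum_{\xi'\equiv\xi}c_{\xi'}e^{\xi'-\xi}\in E$. The hypothesis $\omega(c)=0$ reads

$$\sum_\xi b_\xi e^\xi\otimes\bar\xi=0.$$

Each linear functional $\varphi:\Lambda/U\to\mathbb Q$ thus gives a relation $(b_\xi\varphi(\bar\xi))_\xi$. These relations span a space of dimension $\dim\mathrm{span}\{\bar\xi:b_\xi\ne0\}$, so this dimension is at most $\Delta$.

Finally, $\dim(U\cap\mathrm{span}\,\mathcal E)\le2\Delta$. Hence at most $3\Delta$ elements of $\mathcal E$ lie in classes with $b_\xi\ne0$, and at most $4\Delta$ share their class with another element of $\mathcal E$. Every remaining coordinate of $\pi(c)$ is zero. ∎

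### A.3 Lemma 7: Products with an Unknown Vector

An *edge* is an unordered pair from $[N]$, with loops allowed. We identify vectors with linear forms in $N$ indeterminates. The product $uv$ is then a quadratic form, with coefficient $u_av_b+u_bv_a$ on an edge with $a\ne b$. A space is *defined over* $F$ if it is spanned by vectors with entries in $F$.

**Lemma 7 (Products).** *Let $F\subseteq\mathbb F$ be a field and $W$ a space of quadratic forms defined over $F$. Let $T\subseteq\mathbb F^N$ be a subspace. Suppose the coordinates $(v_a)_{a\in J}$ of $v\in\mathbb F^N$ are algebraically independent over $F$.*

1. *If $Tv\subseteq W$, then $|J|\dim T\le2\dim W$.*
2. *Let $\Gamma$ be a loopless graph on $J$, oriented with out-degrees at most $q$. If $(Tv)|_\Gamma\subseteq W|_\Gamma$, then $|\Gamma|/4\le\dim W+q\,\mathrm{codim}\,T$.*

*Proof.* For any $q$, there are $F$-embeddings $\sigma_1,\dots,\sigma_q$ of $\mathbb F$ into one field such that all $\sigma_l(v_a)$, for $a\in J$ and $l\le q$, are algebraically independent over $F$. To obtain them, extend $(v_a)_{a\in J}$ to a transcendence basis and take $q$ independent copies of that basis. We work over the new field. Let $v^l=\sigma_l(v)$, and let $T^l$ be the span of $\sigma_l(T)$. Since $W$ is defined over $F$, each pair $(T^l,v^l)$ satisfies the assumed inclusion.

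For part 1, take $q=|J|$. The forms $v^l$ are linearly independent, so we may use them as variables of a new coordinate system. Fix a monomial order. The space $T^lv^l$ has $\dim T$ distinct leading monomials, all divisible by $v^l$. A quadratic monomial arises for at most two values of $l$. So $W$ has at least $q\dim T/2$ distinct leading monomials.

For part 2, consider the map

$$(u^1,\dots,u^q)\mapsto\sum_lu^lv^l\big|_\Gamma.$$

By averaging, some $J_1\subseteq J$ has at least $|\Gamma|/4$ edges directed from $J_1$ to $J\setminus J_1$. If the $u^l$ are supported on $J_1$, such an edge $a\to b$ has coefficient $\sum_lu^l_av^l_b$. For fixed $a$, the at most $q$ vectors $(v_b^l)_l$ involved are linearly independent. The map therefore has rank at least $|\Gamma|/4$. It sends $\bigoplus_lT^l$, which has codimension $q\,\mathrm{codim}\,T$, into $W|_\Gamma$. ∎

### A.4 Theorem 3: Depth Lower Bound

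Put $\mu=S\sqrt{D/N}$ and $M=SDN$. The hypothesis gives $\mu\le1/128$ and $M\le\mu N^2$.

**Demonstration tokens.** Let $\mathcal E_i=\{z_{i-1,a}z_{i-1,b}:a\le b\}$, which we identify with the set of edges. Apply Lemma 6 with the following data.

- $\mathcal E=\bigcup_i\mathcal E_i$.
- $\Xi$ consists of $\mathcal E$ and all attention exponents between demonstrations.
- $U_0$ is spanned by $\Lambda\cap\mathbb R$, the exponents in local maps of demonstration tokens, the attention exponents from query tokens to demonstrations, and the exponents in (2).
- $R=SN^2$ and $m=4M$, so that $\Delta=2\mu N^2$.

Modulo constants, $\dim U_0\le(L+1)DN+(GLH+k)N\le2M\le\Delta$. So the lemma applies, and we fix the resulting $U$ and $\pi$.

A *measurement* is one coordinate of a head output at a demonstration token. There are at most $LHDN$ of them. Let $F_\ell$ be the algebraic closure of the field generated by $\mathbb F_U$ and the measurements of layers at most $\ell$. Since $\mathbb F_U$ contains their local exponentials, all demonstration states after layer $\ell$ lie in $F_\ell$. A measurement in layer $\ell$ thus equals $\sum_\xi c_\xi e^\xi$, with a *coefficient vector* $c\in F_{\ell-1}^\Xi$ read off from (3).

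**Query tokens.** We first show that the demonstration tokens must compute almost all of each $\alpha_i$.

**Lemma 8 (Coefficients Must Be Computed).** *For each $i\in[k]$, the number $\ell_i=\min(L,GL-k+i)-1$ is nonnegative, and $\mathrm{td}(\alpha_i/F_{\ell_i})\le15\mu N$.*

*Proof.* Let $\Lambda_0$ be spanned by $\Lambda\cap\mathbb R$, by $\mathcal E$, and by all exponents evaluated at demonstration tokens. Its elements do not depend on $x$. The field $\mathbb F_{\Lambda_0}$ contains $\Lambda_0$, every demonstration state and every $\alpha_i$.

Form $U_0'$ by adding to $\Lambda_0$ the exponents in local maps of query tokens and in attention between query tokens. Then

$$\dim U'_0/\Lambda_0\le G(L+1)D+G^2LH\le3S^2D\le\mu N.$$

A *read* consists of the sums over demonstrations in (3), for all heads of one layer at one query token. Number the reads $1,\dots,GL$ in order of computation. They have at most $SD$ output coordinates in total. Let $Q_r$ be the algebraic closure of the field generated by $\mathbb F_{U_0'}$ and the first $r$ reads. The exponents of read $r$ lie in $Q_{r-1}$, and $\hat z_k\in Q_{GL}$. By downward induction on $i$, it suffices to prove

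$$\hat z_i\in Q_r\ \Longrightarrow\ r\ge1,\quad \hat z_{i-1}\in Q_{r-1},\quad \mathrm{td}(\alpha_i/F_{\min(L,r)-1})\le15\mu N.\tag{7}$$

The exponents $\zeta_a=\hat z_{i-1}z_{i-1,a}$ are linearly independent modulo $\Lambda_0$, because $\partial_x\hat z_{i-1}\neq0$. Apply Lemma 6 a second time, with $\mathcal E'=\{\zeta_a\}$, with $\Xi'$ consisting of $\mathcal E'$ and all exponents of reads, and with base $U_0'$. Take $R=SN$ and $m=4SD$, so that $\Delta=2\mu N$. We obtain $U'$ and $\pi'$, with $\dim U'/\Lambda_0\le3\mu N$.

Let $c^1,c^2,\dots$ be the coefficient vectors of the output coordinates of the first $r$ reads. Their entries and $\alpha_i$ lie in $\mathbb F_{U'}$. If $\hat z_i\in Q_r$, then (5) gives scalars $\lambda_p\in\mathbb F$ such that, over $\mathbb F_{U'}$,

$$\omega\Big(\sum_a\alpha_{i,a}[\zeta_a]-\sum_p\lambda_pc^p\Big)=0.$$

The vector in parentheses has transcendence degree at most $SD$ over $\mathbb F_{U'}$. Hence

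$$\alpha_{i,a}=\sum_p\lambda_p\,\pi'(c^p)_{\zeta_a}\qquad\text{for all but at most }14\mu N\text{ indices }a.\tag{8}$$

Since $\alpha_{i,a}\ne0$, each index satisfying (8) has an exponent $\xi_a$ from the first $r$ reads with $\xi_a-\zeta_a\in U'$. In particular, $r\ge1$.

There are more than $3\mu N$ such indices, so these differences are linearly dependent modulo $\Lambda_0$. For some rationals $n_a$, not all zero,

$$\hat z_{i-1}\sum_an_az_{i-1,a}\in\sum_an_a\xi_a+\Lambda_0\subseteq Q_{r-1}.$$

Thus $\hat z_{i-1}\in Q_{r-1}$.

Finally, the entries of $c^p$ lie in $F_{\min(L,r)-1}$, and the factors introduced by $\pi'$ lie in $\mathbb F_{U_0}\subseteq F_0$. So (8) bounds the transcendence degree in (7) by $SD+14\mu N\le15\mu N$. ∎

**One Krylov vector per layer.** Lemma 8 proves Theorem 3 when $t=1$, so let $t\ge2$. Fix $i$ and put $v_j=K_i^jz_i$. Let $F_{\ell,j}=F_\ell(v_1,\dots,v_j)$, with the convention $F_{-1}=F_0$. Define

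$$\rho_j(\ell)=\mathrm{td}(v_j/F_{\ell,j-1}),\qquad1\le j\le t-1.$$

Let $W_{\ell,j}$ be the space of quadratic forms spanned by

- the vectors $\pi(c)|_{\mathcal E_i}$, for measurements in layers at most $\ell$, and
- the products $uv_{j'}$, for $u\in\mathbb F^N$ and $0\le j'<j$.

Its dimension is at most $LHDN+tN\le M$. For $j\ge1$, it is defined over $F_{\ell-1,j-1}$.

**Lemma 9 (Progress).** *For $0\le\ell\le L$ and $0\le j\le t-2$, there are a subspace $T\subseteq\mathbb F^N$ of codimension $\rho_{j+1}(\ell)$ and a set $B$ of at most $14\mu N^2$ edges such that $Tv_j\subseteq W_{\ell,j}+\mathbb F^B$.*

*Proof.* Take differentials over $\mathbb F_U$. A measurement has differential $\omega(c)+\sum_\xi e^\xi dc_\xi$, and the second term lies in the span of the differentials of earlier measurements. Also $dv_0=0$, and

$$u^\top dv_{j'+1}=\omega(uv_{j'})+u^\top K_i\,dv_{j'}.$$

By induction, the span $V$ of $dF_{\ell,j}$ is spanned by the $\omega(c)$ from layers at most $\ell$ and the $\omega(uv_{j'})$ with $j'<j$.

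Let $T=\{u:u^\top dv_{j+1}\in V\}$. By (5), its codimension is $\rho_{j+1}(\ell)$. For $u\in T$ we have $\omega(uv_j)\in V$. So $\omega(uv_j-w)=0$ for some combination $w$ of the coefficient vectors and products just listed, with at most $M$ scalar coefficients.

The entries of $uv_j-w$ lie in the field generated by $u$, these scalars and $F_{\ell,j}$. Its transcendence degree over $\mathbb F_U$ is at most $N+2M\le4M$. Lemma 6 now gives $uv_j\in W_{\ell,j}+\mathbb F^{B}$ for some set $B$, depending on $u$, of at most $14\mu N^2$ edges.

Each choice of $B$ defines a subspace of $T$, and these finitely many subspaces cover $T$. Since $\mathbb F$ is infinite, one of them equals $T$. ∎

Combining Lemma 9 with part 1 of Lemma 7 gives

$$\big(N-\rho_{j+1}(\ell)\big)\,\rho_j(\ell-1)\le30\mu N^2\qquad(1\le j\le t-2,\ 0\le\ell\le L).\tag{9}$$

For $\ell=j=0$, the space $W_{0,0}+\mathbb F^B=\mathbb F^B$ is defined over $\mathbb R$, and $\mathrm{td}(v_0/\mathbb R)=N$. The same argument gives $N-\rho_1(0)\le28\mu N$.

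Fix any $\varepsilon\in(0,1/2]$ with $30\mu<\varepsilon^2$; the value $1/2$ is admissible. The last bound and (9) with $\ell=0$ show inductively that $\rho_j(0)>(1-\varepsilon)N$ for all $j$.

Let $\tau_j$ be the least $\ell\in\{0,\dots,L\}$ with $\rho_j(\ell)\le\varepsilon N$, or $\infty$ if there is none. Then $\tau_j\ge1$, and (9) gives

$$\rho_{j+1}(\ell)>(1-\varepsilon)N\qquad\text{for }0\le\ell\le\min(\tau_j,L).\tag{10}$$

The vector $\alpha_i$ is a real combination of $v_0,\dots,v_{t-1}$ with nonzero last coefficient. So Lemma 8 gives $\rho_{t-1}(\ell_i)\le15\mu N\le\varepsilon N$. Together with (10), this yields

$$1\le\tau_1<\tau_2<\dots<\tau_{t-1}\le\ell_i.\tag{11}$$

Taking $i=1$ gives $\min(L,GL-k+1)\ge t$, which is Theorem 3. ∎

### A.5 Theorem 4: Head Lower Bound

After rescaling $\delta$, it suffices to prove the bound with factor $1-6\delta$, for $\delta<1/6$. We may assume $t\ge4$. Put

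$$\varepsilon=\frac\delta{32},\qquad q=\Big\lceil\frac{16SD}\delta\Big\rceil,\qquad n_0=\frac{\delta N}{2S}.$$

For a sufficiently large $C$, we have $30\mu<\varepsilon^2$ and $\sqrt{n_0}\ge2q\ge64D$. In particular, Appendix A.4 applies with this $\varepsilon$.

An *entry* is a tuple (layer, head, $a$, $b$) with $a,b\in[N]$, and its *row* is (layer, head, $a$). There are at most $SN$ rows, each producing at most $D$ measurements. An entry with exponent $\xi$ *uses* $\zeta\in\mathcal E$ if $\pi[\xi]$ is a nonzero multiple of $[\zeta]$. Each entry uses at most one element of $\mathcal E$.

**Claim.** For each $i$ and $1\le j\le t-3$, the layers in the window $(\tau_j,\tau_{j+2}]$ contain at least $(1-6\delta)N^2$ entries that use edges of $\mathcal E_i$.

For each $i$, the odd values of $j$ give $\lfloor(t-2)/2\rfloor$ disjoint windows. There are $LHN^2$ entries in total, so the claim implies the theorem. Suppose that it fails for some $i$ and $j$.

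**Many edges are used at most once.** Put $v=v_{j+1}$, $F=F_{\tau_j,j}$ and $W=W_{\tau_j,j+1}$. Then $W$ is defined over $F$ and $\dim W\le M$. By (10), some set $J$ of at least $(1-\varepsilon)N$ coordinates of $v$ is algebraically independent over $F$. Lemma 9 at layer $\tau_{j+2}$ gives

$$Tv\subseteq W+W'+\mathbb F^B,\qquad\mathrm{codim}\,T\le\varepsilon N,\qquad|B|\le14\mu N^2,\tag{12}$$

where $W'$ is spanned by the vectors $\pi(c)|_{\mathcal E_i}$ from the window.

Let $\Gamma_0$ consist of the non-loop edges within $J$ that are outside $B$ and are used at most once in the window. Then

$$|\Gamma_0|\ge\binom{|J|}2-14\mu N^2-\frac{1-6\delta}2N^2\ge(3\delta-\varepsilon-15\mu)N^2\ge2\delta N^2.$$

Assign each edge of $\Gamma_0$ to the row of the window that uses it. Assign unused edges to an arbitrary row of the window. A generator of $W'$ coming from one row vanishes on all edges assigned to other rows.

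**A large subgraph from few rows.** We build an oriented graph $\Gamma\subseteq\Gamma_0$, starting from the empty graph and repeating the following step while $|\Gamma|<\delta qN$.

Fewer than $\delta N$ vertices have out-degree at least $q$. So at least

$$2\delta N^2-\delta N^2-\delta qN\ge\delta N^2/2$$

edges of $\Gamma_0\setminus\Gamma$ avoid these vertices. At least $n_0$ of them are assigned to one row. From those, add a maximal oriented subset whose own out-degrees are at most $q$. All out-degrees of $\Gamma$ remain at most $2q$.

This step adds at least $q\sqrt{n_0}$ edges. That is clear if at least $\sqrt{n_0}$ vertices gain $q$ outgoing edges. Otherwise, maximality forces every omitted edge to join two such vertices. Fewer than $n_0/2$ edges are then omitted, and at least $n_0/2\ge q\sqrt{n_0}$ are added.

The process therefore ends with $|\Gamma|\ge\delta qN$, having drawn on $p$ rows, where

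$$p\le\frac{\delta N}{\sqrt{n_0}}+1\le\frac{2\delta N}{\sqrt{n_0}}\le\frac{\delta N}{32D}.$$

**Contradiction.** The space $W'|_\Gamma$ has dimension at most $pD$, and $\Gamma$ avoids $B$. By (12), there is a subspace $T'\subseteq T$ with $(T'v)|_\Gamma\subseteq W|_\Gamma$ whose codimension in $\mathbb F^N$ is at most $\varepsilon N+pD\le\delta N/16$. Part 2 of Lemma 7, with out-degree bound $2q$, gives

$$\frac{\delta qN}4\le M+2q\cdot\frac{\delta N}{16}\le\frac{3\delta qN}{16}.$$

This is impossible, which proves the claim. ∎

### A.6 Corollary 5: Optimal Depth

For part 1, Proposition 1 gives the upper bound. A shallower network would have $S\le(k+1)(k+t)$, contradicting Theorem 3.

For part 2, Theorem 2 gives depth $(1+o(1))kt/(2H)$. A network of least depth therefore has $S=O(kt)$. For every fixed $\delta>0$, the hypothesis of Theorem 4 eventually holds, and that theorem gives the matching lower bound. ∎
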